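# An upper bound theorem for perturbed linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We count the optimal bases of linear programs with $m$ rows and $n$ columns whose coefficients are polynomials in $q$ parameters. The numbers $m$ and $q$ are fixed. The columns come from a fixed finite-dimensional linear space that allows all unperturbed columns and all linear perturbations of the costs. For nondegenerate programs, the worst-case number of bases that are optimal for some parameter value and some right-hand side is $n^{\min\{m,\kappa\}+o(1)}$, where $\kappa=\lfloor (m+q+\rho)/2\rfloor$. The integer $\rho$ is read off from limits of the second derivatives of the reduced costs. The same formula for $\kappa$ extends the exponent in McMullen's Upper Bound Theorem to every finite-dimensional space of polynomial inequalities that contains the affine ones.

**Key words.** parametric linear programming, singular perturbations, Upper Bound Theorem, border subrank

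**AMS subject classifications.** 90C31, 90C05, 52C45, 14P10

## 1 Introduction

Consider the family of linear programs

$$\min_x\{c(\varepsilon)x\}\quad\text{subject to}\quad A(\varepsilon)x=b,\quad x\ge 0, \tag{1}$$

where the $m\times n$ matrix $A(\varepsilon)$ and the row vector $c(\varepsilon)$ are polynomial in $\varepsilon\in\mathbb R^q$. For $q=1$, Jeroslow [11] and Filar, Altman and Avrachenkov [10] showed how to find an *a-optimal* basis, that is, one which is optimal on a whole interval $(0,\bar\varepsilon]$. Other bases are needed beyond this interval, or when several parameters tend to zero along different curves. We ask how many bases the whole family needs, and how the answer depends on the structure of the perturbation. Throughout, $m$ and $q$ are fixed and $n$ grows.

Let $\lambda\in\mathbb R^m$ be the row vector of simplex multipliers, and put $z=(\varepsilon,\lambda)\in\mathbb R^D$ with $D=m+q$. We identify column $j$ with its reduced cost

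$$r_j(z)=\lambda a_j(\varepsilon)-c_j(\varepsilon).$$

**Definition 1** *A* model *is a finite-dimensional linear space $\mathcal L$ of real polynomials on $\mathbb R^D$ that contains all affine functions. It is a* perturbation model *if its members are affine in $\lambda$.*

Thus a perturbation model specifies how the parameters may enter a column.

**Definition 2** *An* active set *of a system $r_1,\dots,r_n\in\mathcal L$ is a set $\{j: r_j(z)=0\}$, where $z$ satisfies $r_j(z)\le0$ for all $j$. The system is* nondegenerate *if at most $D$ of its members vanish at any one point.*

A basis is optimal at $\varepsilon$ for some $b$ exactly when it is dual feasible at $\varepsilon$, and then it lies in an active set.

**Example 1** Suppose that only the costs are perturbed, and linearly. The active sets correspond to faces of a polyhedron in $\mathbb R^D$. By the Upper Bound Theorem [15] there are $O(n^{\lfloor D/2\rfloor})$ of them.

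**Example 2** Let $m=2$, $q=1$, and allow a linear perturbation of the first row. Substitute $\varepsilon=\theta$, $\lambda_1=\theta+\tau\psi_1$, $\lambda_2=\psi_2$. This change of variables becomes singular as $\tau\to0$, and $\varepsilon\lambda_1\to\theta^2$. In the limit we can remove $s$ intervals from the $\theta$-axis and, independently, confine $\psi$ to an $s$-gon. So $2s$ columns give at least $s^2$ active sets, whereas Example 1 allows only $O(s)$.

We shall prove that singular limits of this kind determine the exponent in every model. Let $E_l$ be the diagonal matrix whose only nonzero entry is a one in position $l$.

**Definition 3** *The* curvature rank *$\rho$ of a model is the largest $r\ge0$ such that, for every $\eta>0$, there are a point $z$, a $D\times r$ matrix $T$ and $g_1,\dots,g_r\in\mathcal L$ with*

$$\|T^{\mathsf T}\nabla^2g_l(z)\,T-E_l\|<\eta,\qquad l=1,\dots,r. \tag{2}$$

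Summing over $l$ shows that $T$ is injective for small $\eta$, so $\rho\le D$. Our main result, Theorem 1, says that the largest number of active sets of a nondegenerate system is

$$n^{\lfloor (D+\rho)/2\rfloor+o(1)} .$$

For dual feasible bases the exponent is the same, capped at $m$. For instance, if a bipartite graph prescribes which parameters may linearly perturb which rows, then $\rho$ is its matching number.

Recent work on parametric constraint matrices addresses the hardness of optimizing over the parameter [5]. The counting results closest to ours come from discrete geometry. Besides the trivial bound $O(n^D)$, linearization [2] and the Upper Bound Theorem give the exponent $\lfloor(\dim\mathcal L-1)/2\rfloor$. Sharir [18] proved $O(n^{D-1+\delta})$ for lower envelopes. One-parameter models describe moving points. Their planar convex hull can change quadratically often [1], and Rubin [17] proved $O(n^{2+\delta})$ for planar Delaunay triangulations under unit-speed linear motion. These bounds are sharp for particular families. Theorem 1 gives the exponent for all models.

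Several ideas are borrowed. The grids of Section 2 are finite versions of the patterns that define dp-rank in model theory [12]. Ramsey arguments that produce rapidly growing sequences appear in [6, 16]. The scaling invariance in Step 2 is familiar from logarithmic limit sets [3]. For quadratic models, $\rho$ is a real, partially symmetric version of Strassen's border subrank [19].

## 2 Violated sets and grids

Let $\mathcal L$ be any space of real functions on a set $Z$, of finite dimension $N$. Write $[s]=\{1,\dots,s\}$. For finite $V\subset\mathcal L$, the *violated set* at $z$ is $V(z)=\{g\in V:g(z)>0\}$. It is cut out of $V$ by a homogeneous open halfspace of $\mathcal L$, so there are at most $(|V|+1)^N$ violated sets.

**Definition 4** *A* $k$-grid of width $s$ *consists of functions $g_{l,i}\in\mathcal L$, $l\in[k]$, $i\in[s]$, and points $z_I$, $I\in[s]^k$, such that $g_{l,i}(z_I)>0$ if and only if $i=I_l$. The* grid dimension *$\kappa$ is the largest $k$ for which $k$-grids of every width exist.*

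The preceding count gives $\kappa\le N$. We use Ramsey's theorem and the following standard facts.

(i) *Box theorem* [9]. Given $k$, $s_0$ and $\gamma>0$, if $s$ is large then every subset of $[s]^k$ of density at least $\gamma$ contains a product of $k$ sets of size $s_0$.

(ii) *Semialgebraic sets* [8]. A semialgebraic family of nonempty sets has a semialgebraic choice function. A semialgebraic function is $C^2$ outside a closed semialgebraic null set. In a semialgebraic family of subsets of the line, the number of components is bounded.

(iii) *Real closed fields* [7]. Their theory has quantifier elimination and is decidable. A nonprincipal ultrapower ${}^*\mathbb R$ of $\mathbb R$ over $\mathbb N$ is countably saturated. Hence an order-preserving embedding into ${}^*\mathbb R$ of a countable subfield of ${}^*\mathbb R$ extends to any larger countable subfield.

## 3 The number of bases

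We argue in four steps. Step 1 shows that $\kappa$ controls the number of small violated sets. Steps 2 and 3 give $2\kappa\le D+\rho$. Step 4 is the matching construction. The lemmas are proved in the Appendix.

**Step 1 (basic idea).** We compare a family of violated $k$-tuples with its projections. When there are no wide $k$-grids, we can discard almost all the functions available for one coordinate while losing little in this comparison.

**Proposition 1** *Let $\mathcal L$ be any finite-dimensional space of real functions. For all $h\ge1$ and $\delta>0$ there is $C$ such that any $n$ members of $\mathcal L$ have at most $Cn^{\kappa+\delta}$ violated sets of size at most $h$.*

PROOF: Fix $k>\kappa$. Let $V_1,\dots,V_k\subset\mathcal L$ be finite sets, treated as disjoint copies. Let $Y\subset Z$ satisfy $|V_l(y)|\le h$ for all $l$ and all $y\in Y$. Let $G\subset V_1\times\dots\times V_k$ be a nonempty set of tuples, each of which has all its entries positive at some point of $Y$.

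An *$l$-line* of $G$ is a maximal set of its tuples that agree outside coordinate $l$. Let $\partial G$ be the number of $l$-lines, summed over $l$. We prove that

$$|G|\le C\,(|V_1|\cdots|V_k|)^{\delta}\,\partial G, \tag{3}$$

with $C$ depending only on $\mathcal L,k,h,\delta$.

This suffices. Given $V$ of size $n$, let $G_k$ be the set of $k$-tuples, with repetitions allowed, that lie in a violated set of size at most $h$. Then $|G_\kappa|\le n^\kappa$, and (3) gives $|G_k|\le Ck\,n^{k\delta}|G_{k-1}|$ for $k>\kappa$. Iterate up to $k=\max\{h,\kappa\}$ and rename $\delta$.

*Cells.* Apply Lemma 1 to each $V_l$, obtaining nested simplices $\Delta_u(g)\subset\mathcal L$ and a constant $K$. Put

$$Y_u(g)=\{y\in Y:\text{ some member of }\Delta_u(g)\text{ is positive at }y\}.$$

For a tuple $g$ and $J\subset[k]$ put $Y_u(g_J)=\bigcap_{l\in J}Y_u(g_l)$, which is $Y$ if $J=\emptyset$. These sets decrease with $u$. They are nonempty for $g\in G$.

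A *$t$-cell* is an atom of the Boolean algebra generated by all the sets $Y_u(g)$ with $u\le t$. The cell of $y$ is determined by the vertices of the simplices that are positive at $y$. There are at most $k(N+1)K^{t+1}$ vertices. Hence there are at most $2^{C_0(t+1)}$ cells, with $C_0=C_0(k,N)$. By Lemma 1, every $t$-cell $\sigma$ satisfies

$$|\{g\in V_l:\sigma\text{ meets }Y_t(g)\}|\le h+2^{-t}|V_l|. \tag{4}$$

Let $\Sigma_{t,u}(g_J)$ be the set of $t$-cells that meet $Y_u(g_J)$.

*Constants and scales.* Put $\gamma_j=(8k)^{-j}$. Choose $s_0$ such that no $k$-grid of width $s_0$ exists. Then choose $s$ by the box theorem for the density $\gamma_k(N+1)^{-k}$. Define

$$R(u,t)=2^{k+1}(kK^{u+1})^{ks}\,(C_0(t+1)+2)^{s^k}.$$

This is polynomial in $t$, so we can choose $f(u)\ge u+2$ with

$$8s\,R(u,f(u))\le 2^{(f(u)-1)\delta}. \tag{5}$$

Apply Lemma 2 to the average of $\sum_J|\Sigma_{t,u}(g_J)|$ over $g\in G$. It gives levels $0=u_0<\dots<u_k\le U$ with $t_j:=f(u_j)\le u_{j+1}$, where $U$ depends only on $\mathcal L,k,\delta$. By Markov's inequality, at least half of the tuples satisfy

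$$\Sigma_{t_j,u_{j+1}}(g_J)=\Sigma_{t_j,u_k}(g_J)\quad\text{for all }j<k\text{ and all }J. \tag{6}$$

Write $Y_*=Y_{u_k}$.

We prove (3) with $C=h2^U$ by induction on $|V_1|\cdots|V_k|$. If some $|V_l|\le C$, then (3) is immediate. So assume that all $|V_l|>C$.

*Patterns.* A *$j$-pattern* is an array of sets $P_{a,i}$, $a\in[j]$, $i\in[s]$, each of the form $Y_u(g)$ for a single function $g$ and some $u\le u_j$. For $I\in[s]^j$, let $P_I$ consist of the $y\in Y$ that lie in $P_{a,i}$ exactly when $i=I_a$. A subset of $Y$ is *$j$-rich* if, for some $j$-pattern, it meets at least $\gamma_js^j$ of the sets $P_I$. In particular, $0$-rich means nonempty.

The set $Y$ is not $k$-rich. Otherwise, pick independently a random vertex $g_{a,i}$ of the simplex defining each $P_{a,i}$. At a given point of $P_I$, with probability at least $(N+1)^{-k}$, the positive ones are exactly the $g_{a,I_a}$. The box theorem would then give a $k$-grid of width $s_0$.

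For each $g$ satisfying (6), choose a minimal $J$ such that $Y_*(g_J)$ is $(k-|J|)$-rich. Such a set exists because $J=[k]$ qualifies, and it is nonempty. Keep the tuples with the most frequent $J$, and put $j=k-|J|$ and $t=t_j$.

Next keep the tuples with the most frequent witnessing $j$-pattern. Each $P_I$ is a union of $t$-cells. Let $\Sigma_I(g)$ be the set of members of $\Sigma_{t,u_k}(g_J)$ inside $P_I$. Finally, fix for each $I$ whether $\Sigma_I(g)$ is empty and, if not, the value of $\lfloor\log_2|\Sigma_I(g)|\rfloor$.

We obtain $G'\subset G$ with $|G'|\ge|G|/R(u_j,t)$, a set $\mathcal I$ of at least $\gamma_js^j$ indices, and numbers $m_I\ge1$ such that

$$m_I\le|\Sigma_I(g)|<2m_I\qquad(g\in G',\ I\in\mathcal I).$$

For $I\in\mathcal I$, give each cell in $P_I$ the weight $w=1/(m_I|\mathcal I|)$. Then $\Sigma(g)=\bigcup_{I\in\mathcal I}\Sigma_I(g)$ has weight between $1$ and $2$.

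*Rare cells.* Call a cell *common* on a line of $G'$ if it belongs to $\Sigma(g)$ for at least a fraction $1/(2s)$ of the tuples on that line. Otherwise call it *rare*. We claim that, on every line, the average weight of the rare cells of $\Sigma(g)$ is at most $1/(2k)$.

On an $l$-line with $l\notin J$, the set $\Sigma(g)$ is constant and the claim is clear. Suppose it fails on an $l$-line with $l\in J$. Draw $g^1,\dots,g^s$ independently and uniformly from that line. Say that a cell is *private* to $i$ if it lies in $\Sigma(g^i)$ and in no other $\Sigma(g^{i'})$.

A rare cell of $\Sigma(g^i)$ is private with probability at least $1/2$. So for some outcome the private cells have total weight at least $s/(4k)$. Each pair $(I,i)$ accounts for weight at most $2/|\mathcal I|$. Hence for at least $s|\mathcal I|/(8k)\ge\gamma_{j+1}s^{j+1}$ pairs $(I,i)$, some cell $\sigma\subset P_I$ is private to $i$.

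For such a pair choose $y\in\sigma\cap Y_*(g^i_J)$. Then $y$ lies in $Y_*(g^i_{J\setminus l})$, a set that does not depend on $i$, and in $Y_{u_{j+1}}(g^i_l)$. For $i'\ne i$, condition (6) shows that $\sigma$ misses $Y_{u_{j+1}}(g^{i'}_J)$. Therefore $y\notin Y_{u_{j+1}}(g^{i'}_l)$.

Appending the sets $P_{j+1,i}=Y_{u_{j+1}}(g^i_l)$ to the pattern now shows that $Y_*(g^1_{J\setminus l})$ is $(j+1)$-rich. This contradicts the minimality of $J$ and proves the claim.

*Induction step.* Let $G_\sigma$ consist of the $g\in G'$ for which $\sigma\in\Sigma(g)$ and $\sigma$ is common on all $k$ lines through $g$. The cells common on one line have total weight at most $4s$. Together with the claim, this gives

$$\sum_\sigma w(\sigma)|G_\sigma|\ge\tfrac12|G'|,\qquad \sum_\sigma w(\sigma)\,\partial G_\sigma\le4s\,\partial G .$$

So some nonempty $G_\sigma$ satisfies

$$\frac{|G|}{\partial G}\le 8s\,R(u_j,t)\,\frac{|G_\sigma|}{\partial G_\sigma}.$$

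Fix $l\in J$. By (4), the $l$-th entries of $G_\sigma$ lie in a subset of $V_l$ of size at most $2^{1-t}|V_l|$. The induction hypothesis for $G_\sigma$, combined with (5), gives (3). □

From now on $\mathcal L$ is a model. Put $\Pi(\theta)=(\theta_1,\theta_1^2,\dots,\theta_k,\theta_k^2)$ for $\theta\in[0,1]^k$.

**Step 2 (basic idea).** A wide grid contains two points that are very far apart on a logarithmic scale, yet satisfy the same polynomial inequalities. Between them lies a continuous family of scalings. A suitable limit of that family is a product of parabolas.

**Proposition 2** *Let $1\le k\le\kappa$. For every $\eta>0$ there is $F\in\mathcal L^{2k}$ such that, for every $\theta\in[0,1]^k$, some $z$ satisfies $\|F(z)-\Pi(\theta)\|<\eta$.*

PROOF: Fix a basis of $\mathcal L$, and let $M_0$ be the countable field generated by the coefficients of its members. Lemma 4 provides $3k$ functions $f_l^-,f_l^0,f_l^+$. We also write them as $f_a$, $a\in[3k]$, and denote their coordinates in the basis by $x$. Enumerate the polynomials in $(x,z)$ over $M_0$.

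For each integer $L\ge2$, apply Lemma 4 with sufficiently large width. Colour $I$ by the signs of the first $L$ polynomials at $(x,z_I)$, and choose two points by Lemma 5. Now pass to the ultrapower over $L$.

We obtain polynomials $f_a$ over the countable field $M=M_0(x)\subset{}^*\mathbb R$, and points $z,z'\in{}^*\mathbb R^D$ at which all $f_a$ are positive. Every polynomial over $M$ has the same sign at $z$ and at $z'$. Put $w_a=f_a(z)$ and $p_a=\log(f_a(z')/w_a)$. Define linear forms on $\mathbb R^{3k}$ by

$$\xi_l(v)=v_l^--v_l^0,\qquad \zeta_l(v)=v_l^0-v_l^+ .$$

By Lemma 5, the numbers $\xi_l(p),\zeta_l(p)$ are positive and infinite. Two of them with different $l$ have an infinite or infinitesimal ratio.

Write $\alpha\asymp\beta$ if $\alpha/\beta$ is finite and not infinitesimal. Let $\Gamma$ be the group of $\nu\in\mathbb Z^{3k}$ such that $w^\nu\asymp\mu$ for some positive $\mu\in M$. Let $W=\Gamma^\perp\subset\mathbb R^{3k}$.

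*Claim.* For every $v\in W$ there is $z^v\in{}^*\mathbb R^D$ such that $f_a(z^v)/w_a$ has standard part $\exp v_a$ for all $a$.

Take a maximal $S\subset[3k]$ that supports no nonzero member of $\Gamma$. In a nonzero polynomial over $M$ evaluated at $(w_a)_{a\in S}$, one term is infinitely larger than all the others. The same term dominates at $(w_a\exp v_a)_{a\in S}$. So $w_a\mapsto w_a\exp v_a$ defines an order-preserving embedding of $M(w_a:a\in S)$ that fixes $M$. Extend it to an embedding $\iota$ of $M(z)$ by (iii), and set $z^v=\iota(z)$. Then $f_a(z^v)=\iota(w_a)$.

For $a\notin S$, some $\nu\in\Gamma$ is supported on $S\cup\{a\}$ and has $\nu_a\neq0$. Since $\iota$ preserves the standard part of $w^\nu/\mu$, the quotient $\iota(w)^\nu/w^\nu$ has standard part $1$. As $\nu\cdot v=0$, the claim follows.

We next find suitable vectors in $W$. Write

$$p=\omega_1v^1+\dots+\omega_bv^b+(\text{a finite vector}),$$

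with real vectors $v^d$, positive infinite $\omega_d$, and infinitesimal ratios $\omega_{d+1}/\omega_d$. To do so, take $\omega_1=\|p\|_\infty$, let $v^1$ be the standard part of $p/\omega_1$, subtract, and repeat. Each round makes another coordinate zero.

For $\nu\in\Gamma$, the relation $w^\nu\asymp\mu$ is witnessed by polynomial inequalities over $M$. These hold also at $z'$, so $\nu\cdot p$ is finite. It follows that every $v^d$ lies in $W$.

For each of the forms $\varphi=\xi_l,\zeta_l$, let $d(\varphi)$ be the first $d$ with $\varphi(v^d)\ne0$. For this $d$ we have $\varphi(v^d)>0$ and $\varphi(p)\asymp\omega_d$. Thus forms with different $l$ have different $d(\varphi)$.

Given $\theta$, put $y_{d(\xi_l)}=\theta_l$. If $d(\zeta_l)\ne d(\xi_l)$, put $y_{d(\zeta_l)}=\theta_l^2$. Set the remaining $y_d$ to zero. For a real $\tau\downarrow0$, let $\tau_d=\tau^{3^d}$ and $v=\sum_d\tau_dy_dv^d\in W$. Then

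$$\varphi(v)=\tau_d\,y_d\,\varphi(v^d)+O(\tau_d^3),\qquad d=d(\varphi).$$

Fix $l$. Put $d=d(\xi_l)$, $d'=d(\zeta_l)$, $\alpha=\xi_l(v^d)$ and $\beta=\zeta_l(v^{d'})$. Let $X^-,X^0,X^+$ be the exponentials of $v_l^-,v_l^0,v_l^+$. Factoring out $X^0\to1$, we find, uniformly in $\theta$,

$$\frac{X^--X^0}{\alpha\tau_d}\to\theta_l,\qquad \frac{X^0-X^+}{\beta\tau_{d'}}\to\theta_l^2\quad\text{if }d'\ne d,$$

$$\frac{\beta(X^--X^0)+\alpha(X^+-X^0)}{\tfrac12\alpha\beta(\alpha+\beta)\tau_d^2}\to\theta_l^2\quad\text{if }d'=d .$$

Fix a small $\tau$ and a fine finite net of values of $\theta$. Form the same $2k$ linear combinations of the functions $f_a/w_a$. By the claim, their values at the points $z^v$ approximate $\Pi$ on the net. This is a finite system of strict inequalities in the coefficients and the points. It has a solution in ${}^*\mathbb R$, and hence in $\mathbb R$. □

**Step 3 (basic idea).** A map from $\mathbb R^D$ to $\mathbb R^{2k}$ has at least $2k-D$ normal directions. In those directions, the curvature of the parabolas must come from the model itself.

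**Proposition 3** *For every model, $2\kappa\le D+\rho$.*

PROOF: Let $k=\kappa$ and $r=2k-D$. We may assume that $r>0$. For each $\eta$ take $F$ from Proposition 2. By (ii), the point $z=z(\theta)$ can be chosen semialgebraically in $(\eta,F,\theta)$. Let $\Psi$ be a coordinate of $F(z(\theta))-\Pi(\theta)$, so that $|\Psi|<\eta$. We work on the set where $z(\cdot)$ is $C^2$.

On a line in direction $i$, the set where $|\partial_i\Psi|>\eta^{1/2}$ consists of boundedly many intervals, each of length at most $2\eta^{1/2}$. On a line in direction $j$, the set where $|\partial_i\Psi|\le\eta^{1/2}$ and $|\partial_j\partial_i\Psi|>\eta^{1/4}$ consists of boundedly many intervals, each of length at most $2\eta^{1/4}$. By Fubini's theorem, for small $\eta$ there is a point $\theta_\eta$ at which all first and second derivatives of $F\circ z-\Pi$ are at most $\eta^{1/4}$ in absolute value.

Let $T$ be the Jacobian of $z(\cdot)$ at $\theta_\eta$. Choose an $r$-dimensional space $\Lambda_\eta$ of row vectors $\mu$ that annihilate the Jacobian of $F$ at $z(\theta_\eta)$. For such $\mu$, the chain rule gives

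$$\nabla(\mu F\circ z)=0,\qquad \nabla^2(\mu F\circ z)=T^{\mathsf T}\nabla^2(\mu F)\,T. \tag{7}$$

Along a sequence $\eta\to0$ we have $\theta_\eta\to\theta$ and $\Lambda_\eta\to\Lambda$. Write $\mu\in\Lambda$ as $(\mu_1',\mu_1'',\dots,\mu_k',\mu_k'')$. The first identity in (7) gives $\mu_l'+2\theta_l\mu_l''=0$, so $\mu''$ determines $\mu$. Hence the matrices $\nabla^2(\mu\Pi)=2\,\mathrm{diag}(\mu'')$ form an $r$-dimensional space.

On a suitable set of $r$ coordinates, this space restricts to all diagonal $r\times r$ matrices. Choose $\mu^1,\dots,\mu^r\in\Lambda$ that give $E_1,\dots,E_r$. Approximate them in $\Lambda_\eta$, and keep the corresponding $r$ columns of $T$. The second identity in (7) then yields (2) with arbitrarily small error. Thus $\rho\ge r$. □

**Step 4 (basic idea).** As in Example 2, each available square gives a factor $n$ at the cost of one variable. Each pair of remaining variables gives another.

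**Proposition 4** *Let $k=\lfloor(D+\rho)/2\rfloor$. There are nondegenerate systems of $n$ members of $\mathcal L$ with $\Omega(n^k)$ active sets. In a perturbation model, there are nondegenerate systems with $\Omega(n^{\min\{m,k\}})$ bases that are dual feasible for some $\varepsilon$.*

PROOF: Take $z^0$, $T$ and $g_l$ as in (2) with $r=\rho$. Subtract affine functions so that each $g_l$ and its gradient vanish at $z^0$. Complete $T$ to an invertible matrix $[T\ T']$, and substitute $z=z^0+\tau T\theta+\tau^3T'\psi$.

As $\tau\to0$, the polynomial $2g_l/\tau^2$ tends coefficientwise to a quadratic form within $\eta$ of $\theta_l^2$. So, after an affine change of variables, members of $\mathcal L$ approximate arbitrarily well the system

$$\tfrac1{16}-(\theta_l-i)^2\le0\quad(l\le\rho),\qquad 2i\psi_{2l-1}-i^2-\psi_{2l}\le0\quad(l\le k-\rho),$$

where $i\in[s]$.

Choose one constraint from each of these $k$ families. Setting $\theta_l=i+\frac14$, or $(\psi_{2l-1},\psi_{2l})=(i,i^2)$, makes exactly the chosen constraints active, with independent gradients. By the implicit function theorem, all $s^k$ of these active sets persist under small changes of the coefficients.

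A generic small change of the constant terms makes any system nondegenerate, because the image of a polynomial map $\mathbb R^D\to\mathbb R^{D+1}$ is null. Negative constants can be added as further constraints to reach exactly $n$. This proves the first assertion.

For the second, keep only $k'=\min\{m,k\}$ families and treat the $s^{k'}$ active sets in turn. For each, add to its members small affine functions that vanish at its witness point, so that their $\lambda$-gradients become independent there. Small enough changes preserve this property for the sets already treated. Add $m+1$ constraints that confine $\lambda$ to a large simplex, and make the system nondegenerate.

Fix $\varepsilon$ at the value given by a witness point. The active set then defines a nonempty face of a polytope in $\lambda$. At a vertex of this face, its $k'$ independent columns extend to a dual feasible basis. A basis contains at most $2^m$ of the active sets, so there are at least $2^{-m}s^{k'}$ such bases. □

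We can now state and prove the main result.

**Theorem 1** *Let $\mathcal L$ be a model on $\mathbb R^D$ with curvature rank $\rho$. Then*

$$\kappa=\left\lfloor\frac{D+\rho}{2}\right\rfloor .$$

*For every $\delta>0$, the following bounds hold over nondegenerate systems of $n$ members of $\mathcal L$, with constants depending only on $\mathcal L$ and $\delta$.*

*(a) The maximum number of active sets is $\Omega(n^\kappa)$ and $O(n^{\kappa+\delta})$.*

*(b) In a perturbation model, the maximum number of bases that are optimal in (1) for some $\varepsilon$ and some $b$ is $\Omega(n^{\min\{m,\kappa\}})$ and $O(n^{\min\{m,\kappa\}+\delta})$.*

PROOF: Choose a witness point for each active set, and add the same small positive constant to every $r_j$. The active sets become violated sets of size at most $D$. Proposition 1 bounds their number by $O(n^{\kappa+\delta})$.

Comparison with Proposition 4 gives $\kappa\ge\lfloor(D+\rho)/2\rfloor$, and Proposition 3 gives the reverse inequality. This proves the formula and (a).

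Every dual feasible basis lies in an active set, which has at most $2^D$ subsets. There are also at most $n^m$ bases in all. With Proposition 4, this proves (b). □

**Corollary 1** *Every program (1) in a fixed perturbation model, degenerate or not, has a list of $O(n^{\min\{m,\kappa\}+\delta})$ bases with the following properties. Whenever there is an optimal basis at $(\varepsilon,b)$, the list contains one. Whenever there is an a-optimal basis along a polynomial curve $(\varepsilon(t),b(t))$, the list contains one.*

PROOF: Add generic positive constant vectors, tending to zero, to $c(\varepsilon)$. The resulting systems are nondegenerate. Along a subsequence they have the same list of dual feasible bases, and Theorem 1 bounds its size.

Suppose that (1) has an optimal basis at $(\varepsilon,b)$. Raising the costs keeps both the program and its dual feasible, so each modified program has an optimal basis in the list. One basis occurs infinitely often, and it is optimal in the limit.

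Along a polynomial curve, the set of $t$ for which a given basis is optimal is semialgebraic. If finitely many such sets cover an interval $(0,\bar t\,]$, one of them contains a smaller interval of this form. □

**Remark 1** Definition 3 is a first-order statement over the reals. Hence $\kappa$ is computable whenever $\mathcal L$ is given by a basis with rational coefficients.

**Remark 2** The lower bound in (b) lets $b$ vary freely. For a prescribed function $b(\varepsilon)$ we claim only the upper bound. The proof gives no explicit constants, because Lemma 2 uses compactness.

## 4 Particular models and generalizations

The following bound often determines $\rho$. It is an analogue of the geometric rank bound of Kopparty, Moshkovitz and Zuiddam [13].

**Proposition 5** *Let $\mathcal Z_z=\{v\in\mathbb C^D:v^{\mathsf T}\nabla^2g(z)v=0\text{ for all }g\in\mathcal L\}$. Then $\rho\le\max_{z\in\mathbb R^D}\operatorname{codim}\mathcal Z_z$.*

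PROOF: Let $r=\rho\ge1$ and take $\eta<1/r$ in (2). A unit vector $\theta\in\mathbb C^r$ has $|\theta_l|^2\ge1/r$ for some $l$, so $T\theta\notin\mathcal Z_z$. Thus an $r$-dimensional subspace meets the algebraic cone $\mathcal Z_z$ only at the origin. This forces $r+\dim\mathcal Z_z\le D$. □

*Linear perturbations with a prescribed pattern.* Let $H$ be a bipartite graph joining parameters to rows. Let $\mathcal L$ be spanned by the affine functions and the products $\varepsilon_i\lambda_j$ with $ij\in H$. Write $\mu(H)$ for the matching number.

Setting $\varepsilon_i=\lambda_j=\theta_l$ on the $l$-th edge of a maximum matching gives $\rho\ge\mu(H)$. All the products vanish when the variables of a vertex cover vanish. By König's theorem and Proposition 5, $\rho=\mu(H)$, and so

$$\kappa=\left\lfloor\frac{m+q+\mu(H)}2\right\rfloor .$$

The Hessians are constant here, so Step 4 can use $z^0=0$. The worst case therefore occurs already within any prescribed neighbourhood of $\varepsilon=0$.

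*One uncertain matrix acting on several blocks.* Let $m=q=d^2$. Arrange $\varepsilon$ as a $d\times d$ matrix $X$, and allow the columns $a+(I\otimes X)a'$. With $\lambda$ arranged as a matrix $\Lambda$, the model is spanned by the affine functions and the entries of $\Lambda X$.

Strassen [19] showed that coordinatewise multiplication on $\mathbb R^r$, with $r=\lceil3d^2/4\rceil$, is a limit of restrictions of $d\times d$ matrix multiplication. Making the two arguments equal gives $\rho\ge r$. The solutions of $\Lambda X=0$ with $\operatorname{rank}\Lambda=i$ have dimension $d^2+i(d-i)$, so Proposition 5 gives $\rho=r$, as in [13]. Hence $\kappa=11d^2/8+O(1)$.

*Unrestricted polynomial perturbations.* Allow every entry to be a polynomial of degree at most $p$, where $p\ge2$. The functions $\varepsilon_i^2$ give $\rho\ge q$. The cone $\mathcal Z_z$ contains all $\lambda$-directions, so $\rho=q$ and $\kappa=\lfloor m/2\rfloor+q$.

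For example, empty circles among planar points $x_j(\varepsilon)$ moving polynomially in time are described by $2(\lambda_1,\lambda_2)x_j(\varepsilon)+\lambda_3\le\|x_j(\varepsilon)\|^2$. If the degree is fixed and no five points are ever cocircular, only $O(n^{2+\delta})$ quadruples ever lie on an empty circle.

Finally, Step 1 used neither polynomials nor continuity. Together with the definition of a grid, it gives a result for arbitrary dependence on the parameters.

**Theorem 2** *Let $\mathcal L$ be any finite-dimensional space of real functions on any set, and fix $h\ge\dim\mathcal L$. The maximum number of violated sets of size at most $h$, over $n$ members of $\mathcal L$, is $n^{\kappa+o(1)}$. In particular, the exponent is an integer.*

By contrast, general semialgebraic set systems can have fractional growth exponents, such as $4/3$ [4].

## Appendix

Here we prove the auxiliary results used in Section 3.

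**Lemma 1** *For every $N$ there is $K\ge2$ with the following property. For each finite $V\subset\mathbb R^N$ there are closed simplices $\Delta_u(g)$, $g\in V$, $u\ge0$, with $g\in\Delta_{u+1}(g)\subset\Delta_u(g)$. At most $K^u$ distinct simplices occur at level $u$. For every open halfspace $H$, at most $2^{-u}|V|$ points $g\notin H$ have $\Delta_u(g)\cap H\ne\emptyset$.*

PROOF: We use Matoušek's partition theorem [14]. For $2\le a<n$, any $n$ points of $\mathbb R^N$ can be split into classes of sizes between $a$ and $2a$, each in a relatively open simplex, so that any hyperplane crosses $O((n/a)^{1-1/N})$ of the simplices. Here crossing means meeting without containing. Thus every finite set splits into boundedly many classes so that the crossed ones always hold at most half of the points. Small sets are split into singletons.

Start with one simplex containing $V$. At each node, split its points in this way. Intersect the closures of the new simplices with the simplex of the node, cover each intersection by boundedly many simplices spanned by its vertices, and distribute the points of the class among them.

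Call a node *cut* if its simplex meets $H$ and it holds a point outside $H$. A cut node has a cut parent, and it comes from a class whose simplex is crossed by the boundary of $H$. So the number of points in cut nodes at least halves at each level. □

**Lemma 2** *Fix $k$ and functions $f,H:\mathbb N\to\mathbb N$ with $f(u)>u$. There is $U$ such that the following holds. Whenever $\phi(t,u)\in[0,H(t)]$ is nonincreasing in $u$, there are $0=u_0<\dots<u_k\le U$ with*

$$u_{j+1}\ge f(u_j),\qquad\phi(f(u_j),u_{j+1})-\phi(f(u_j),u_k)<\frac1{2k}\qquad(0\le j<k).$$

PROOF: For a single $\phi$, choose $u_{j+1}\ge f(u_j)$ successively, so that $\phi(f(u_j),u_{j+1})$ exceeds $\lim_u\phi(f(u_j),u)$ by less than $1/(2k)$. The required inequalities are strict and involve finitely many values. So the same levels work in a neighbourhood of $\phi$ in the product topology. The set of admissible $\phi$ is compact, and hence finitely many choices of levels suffice. □

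The next lemma is a form of a theorem of Pór [16]. We include a short proof.

**Lemma 3** *Given $N,s,L$, every sufficiently long sequence of nonzero vectors in $\mathbb R^N$ has a subsequence $g_1,\dots,g_s$ of the form $g_i=\sum_{p=1}^r\alpha_{i,p}e_p$. Here $e_1,\dots,e_r$ are independent, all $\alpha_{i,p}$ are positive, and each ratio $\alpha_{i,p+1}/\alpha_{i,p}$ grows by a factor of at least $L$ from $i$ to $i+1$.*

PROOF: By Ramsey's theorem, we may assume that the vectors span a space of some dimension $r$ and that all their ordered $r\times r$ determinants are positive. The case $r=1$ is clear. For indices

$$a_1<\dots<a_{r-1}<i<i'<b_{r-1}<\dots<b_1,$$

put

$$\alpha_{i,p}=\det(g_{a_1},\dots,g_{a_{p-1}},g_i,g_{b_{r-p}},\dots,g_{b_1})>0 .$$

As functions of $g_i$ these are independent linear forms, since their values on $g_{a_1},\dots,g_{a_{r-1}},g_i$ form a nonsingular triangular matrix. They are therefore coordinates in a basis. Let

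$$\chi_p=\frac{\alpha_{i',p+1}/\alpha_{i',p}}{\alpha_{i,p+1}/\alpha_{i,p}}.$$

By Ramsey's theorem again, we may assume for each $p$ that $\chi_p\ge L$ holds for all index tuples or for none. It suffices to find one tuple for which it holds.

Fix $a_1,\dots,a_{p-1}$ and $b_{r-p-1},\dots,b_1$ at the two ends of the sequence. Modulo these $r-2$ vectors, the others lie in angular order in an open halfplane. They define increasing points $\tau_x$ on a line. With $a=a_p$ and $b=b_{r-p}$,

$$\chi_p=\frac{\tau_{i'}-\tau_a}{\tau_i-\tau_a}\cdot\frac{\tau_b-\tau_i}{\tau_b-\tau_{i'}},$$

and both factors exceed one.

Use only every $r$-th point, to leave room for the other indices. Relabel these points $\tau_0<\dots<\tau_{M+1}$, and let $\ell=\tau_M-\tau_1$. Some gap $\tau_{x+1}-\tau_x$ with $1\le x<M$ is at most $\ell/(M-1)$. If $\tau_M-\tau_x\ge\ell/2$, take $(a,i,i',b)=(x,x+1,M,M+1)$. Otherwise take $(0,1,x,x+1)$. In either case $\chi_p\ge(M-1)/2$, which is at least $L$ for large $M$. □

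**Lemma 4** *Let $k\le\kappa$. For all $s$ and $L$ there are $f_l^-,f_l^0,f_l^+\in\mathcal L$, $l\in[k]$, and points $z_I$, $I\in[s]^k$, at which all these functions are positive. Moreover, both* quotients of index $l$, *namely $Q=f_l^-/f_l^0$ and $Q=f_l^0/f_l^+$, satisfy $Q(z_{I'})\ge L\,Q(z_I)$ whenever $I_l'>I_l$.*

PROOF: Assume that $L>N^2$. Take a very wide $k$-grid and apply Lemma 3 to each of its families. Fix $l$ and a grid point $z=z_I$ for which $i_0=I_l$ is farther than $N^2$ from both ends. Write $g_{l,i}(z)=\sum_pt_p(i)$ with $t_p(i)=\alpha_{i,p}e_p(z)$. The sign of $t_p(i)$ does not depend on $i$.

The ratio of two nonzero terms has absolute value in $[1/N,N]$ for at most one $i$. Hence there are $i_-<i_0<i_+$, within $N^2$ of $i_0$, at which one term exceeds $N$ times every other in absolute value. Call these terms $t_{p_-}$ and $t_{p_+}$. They are negative, because $g_{l,i_\pm}(z)\le0$.

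Since $g_{l,i_0}(z)>0$, some positive term satisfies $t_{p_0}(i_0)\ge|t_p(i_0)|/N$ for all $p$. The ratio $|t_{p_0}/t_{p_-}|$ increases from $i_-$ to $i_0$, and $|t_{p_+}/t_{p_0}|$ increases from $i_0$ to $i_+$. Thus $p_-<p_0<p_+$.

Put $f_l^\pm=-e_{p_\pm}$ and $f_l^0=e_{p_0}$. With $a_i=\alpha_{i,p_0}/\alpha_{i,p_-}$ and $b_i=\alpha_{i,p_+}/\alpha_{i,p_0}$, the comparisons above give

$$Na_{i_0-N^2}<\frac{f_l^-(z)}{f_l^0(z)}\le Na_{i_0},\qquad \frac{b_{i_0}}N\le\frac{f_l^0(z)}{f_l^+(z)}<\frac{b_{i_0+N^2}}N .$$

Both $a_i$ and $b_i$ grow by a factor of at least $L$ per step. Keep only the indices divisible by $N^2+1$. Then use the box theorem to make the triples $(p_-,p_0,p_+)$, for all $l$, independent of $I$. □

**Lemma 5** *In Lemma 4, let $L\ge2$ be an integer and colour $[s]^k$ with at most $3^L$ colours. If $s$ is large in terms of $k$ and $L$, there are $I,I'$ of the same colour with the following property. The $2k$ numbers $\log(Q(z_{I'})/Q(z_I))$ are at least $\log L$, and any two with different indices $l$ have ratio outside $[1/L,L]$.*

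PROOF: Pass to a large box of one colour. For a quotient $Q$ of index $l$, let $J_i$ be the smallest interval containing all $\log Q(z_I)$ with $I_l=i$. These intervals are ordered, with gaps of at least $\log L$. To a pair $i<i'$ attach the *range*

$$[\min J_{i'}-\max J_i,\ \max J_{i'}-\min J_i].$$

Split the indices strictly between $i$ and $i'$ into $2L+1$ nearly equal consecutive blocks. For each of the two quotients, at most $L$ blocks span a fraction $1/L$ or more of the gap between $J_i$ and $J_{i'}$. So some block spans less than this fraction for both. Take its first and last indices as the next pair.

In this way construct $w=4k^2$ nested pairs for each $l$. For each quotient, their ranges remain disjoint when each is enlarged by a factor $\sqrt L$ at both ends.

Choose one pair $(I_l,I_l')$ for each $l$, independently and uniformly. Two families of $w$ disjoint intervals have fewer than $2w$ intersecting pairs. So two given quotients of different indices have intersecting enlarged ranges with probability less than $2/w$. There are fewer than $2k^2$ such pairs of quotients, and hence some choice avoids all intersections. This choice has the required property. □
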